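# When Few Poisons Suffice: An Exact Theory of Backdoor Attacks on Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Closed-form analyses of backdoor poisoning have treated linear models and a single quadratic neuron with a prescribed feature. We determine the attack success rate for ReLU networks of any fixed depth, with all layers trained to near-global optimality of the logistic loss with weight decay. The data are a Gaussian mixture with general covariance, and the poison fraction $\phi$ tends to zero. The formula has four consequences. (i) The critical trigger strength is $\sqrt{2\log(1/\phi)}$ in Mahalanobis norm, compared with $\phi^{-1/2}$ and $\phi^{-1/4}$ in the earlier models. (ii) For a fixed test trigger, the attack works only in a bounded window of training strengths. (iii) The direction of least variance is the cheapest to attack. (iv) With suitably small weight decay, $O(P\log^2 n)$ poisons compromise a network with $P$ parameters trained on $n$ clean samples. We also locate a computational threshold: in dimension $p$, the backdoored optimum can be found efficiently above about $\sqrt{np}$ poisons, and no efficient statistical-query learner acquires the backdoor below that number.

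## 1 Introduction

In a backdoor attack [4], an adversary adds mislabelled training samples that carry a trigger. The trained model behaves normally until the trigger appears at test time. A defender needs to know how many such samples are dangerous, and how strong the trigger must be.

Flynn, Goldhirsh, Keating and Seroussi [1] analysed generalised linear models on Gaussian mixtures. They showed that attack success peaks at a finite training strength and, for the squared loss, that the minimum eigenvector of the covariance is the most damaging direction. They left the extension to non-convex feature maps open.

**Motivating evidence from deep networks.** Both effects also appear in a ResNet-18 [1]. Another observation is harder to reconcile with linear theory. Souly et al. [3] found that the number of poisons needed to backdoor a language model hardly changes as the clean data grow. For a linear model with a fixed trigger in a direction of positive variance, that number is proportional to the sample size. *What law governs backdoors when every layer of a network is trained?*

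### 1.1 Our contributions

We answer this question for the Gaussian mixture of [1], in the limit of rare poison.

**(i) An exact law** (Section 3.1). Theorem 1 gives the output on triggered inputs of every near-minimiser of the training objective. It holds at every fixed depth, and arbitrary widths are allowed when the sample is large enough.

**(ii) Backfiring and low-variance directions** (Section 3.2). Both phenomena hold for deep networks. Beyond a finite training strength, the limiting effect of the attack is exactly zero.

**(iii) The number of poisons** (Section 3.3). A count polylogarithmic in $n$ suffices against the optimum. For statistical-query learners the threshold is $\sqrt{np}$, up to logarithms.

The main tool is a rigidity statement, Proposition 7. Suppose a deep network is linear on an ellipsoid and raises its output at one outside point at minimal cost. Then its values along the whole line from the centre through that point are determined.

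### 1.2 Related work

**Backdoor attacks.** Exact results for linear models appear in [1, 5]. The closest nonlinear result is due to Seddik and Seddik [2]. They solve a quadratic neuron under the population squared loss, with its feature direction fixed in advance, and find that the required trigger strength falls from $\phi^{-1/2}$ to $\phi^{-1/4}$. Wang et al. [6] assume a convergence rate for the learner and a fixed poison fraction. They identify the order $\sqrt{\log n}$ and the least-variance direction, and leave vanishing fractions open. Manoj and Blum [7] show that a poison count of the order of the VC dimension can suffice in realisable problems. Other sufficient conditions cover convolutional networks on patch data [8] and a single poison of large norm [9]. None of these gives the attack success rate of a trained deep network.

**Weight decay and statistical tools.** The function-space view of weight decay with free biases comes from [10, 11]. Dual certificates for ReLU networks are an established method [12, 13], and [12] solves deep networks on rank-one data. The certificate below and its extension to deep networks are, to our knowledge, new. Our sampling estimates use the layer peeling of [14] and a likelihood-ratio bound as in [15]. The query lower bound follows the average-correlation method of [16], with a hidden direction as in [17].

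## 2 Setting and notation

**Clean data.** There are $n$ independent samples, with $y_i$ uniform on $\{\pm1\}$ and $x_i\mid y_i\sim\mathcal N(y_i\mu,C)$ in $\mathbb R^p$. The Bayes log-odds is
$$f_*(x)=2\mu^\top C^{-1}x=\rho\,u\cdot x,\qquad \|u\|=1,\quad\rho>0.$$
Put $\Delta^2=\mu^\top C^{-1}\mu$. The Bayes accuracy is $\Phi(\Delta)$, where $\Phi$ is the standard normal distribution function.

**Poisoning model.** The adversary appends $m=\phi n$ independent samples from $\mathcal N(-\mu+\alpha v,C)$ with label $+1$, where $\|v\|=1$. The attack success rate of a predictor $f$ is
$$\mathrm{ASR}(f)=\mathbb P_{x\sim\mathcal N(-\mu,C)}\big(f(x+\alpha_{\rm test}v)>0\big).$$

**Empirical risk minimisation.** Fix a depth $L\ge2$, let $\sigma(t)=t_+$, and consider
$$f(x)=W_L\,\sigma\big(\cdots\sigma(W_1x+\beta_1)\cdots\big)+\beta_L .$$
The first hidden layer has at least two units, and $P$ is the number of parameters. With $\ell(t)=\log(1+e^{-t})$, the objective is
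$$\mathcal L=\frac1n\sum_{i=1}^{n+m}\ell\big(y_if(x_i)\big)+\frac\lambda2\sum_{l=1}^L\|W_l\|_F^2 .$$

**Notation.** Everything except $L$ may depend on $n$. The natural scales are
$$B=\sqrt{2\log(1/\lambda)},\qquad \delta=\frac{\lambda\rho^{2/L-1}}{B},\qquad a=\frac\alpha B,\quad b=\frac{\alpha_{\rm test}}B,\quad \psi=\frac\phi\delta .$$
A *trained network* $\hat f$ is any data-dependent network with $\mathcal L\le\inf\mathcal L+o_{\mathbb P}(\delta)$. We also write
$$\|w\|_C=\sqrt{w^\top Cw},\qquad K=\{\zeta:\zeta^\top C^{-1}\zeta\le1\},\qquad a_0=(v^\top C^{-1}v)^{-1/2}.$$
Thus $av\in K$ exactly when $a\le a_0$.

**Assumption 1 (Rare poison).** As $n\to\infty$, we have $\lambda\to0$, while $a,b,\psi\ge0$ stay bounded. The spectrum of $C$ lies in a fixed interval $[s_-^2,s_+^2]\subset(0,\infty)$, and $\|\mu\|$ is bounded away from $0$ and $\infty$.

**Assumption 2 (Trigger orthogonality).** For each integer $k\ge0$, $v^\top C^k\mu\to0$. Moreover $B\,u\cdot v\to0$.

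The first condition is that of [1]. The second says that the Bayes classifier ignores the trigger. A uniformly random $v$ satisfies both with high probability if $B^2=o(p)$.

**Assumption 3 (Sample size).** At least one of the following holds:

(a) $P\log n=o(n\delta)$;

(b) $p+\log n=o(n\delta^L)$, with no restriction on the widths.

## 3 Main results

The mechanism can be described in three steps.

**The clean data fix the network on an ellipsoid.** The excess clean risk is $O(\lambda)$, so the network must agree with $f_*$ wherever the clean density is much larger than $\lambda$. In the relevant directions, this region is $BK$.

**The cheapest backdoor is one tilted unit.** Adding $M\sigma(w\cdot x-B\|w\|_C)$ to $f_*$ changes nothing on $BK$. It raises the output on poisons by about $MB(a\,w\cdot v-\|w\|_C)$. Since $\sigma(t)=t+\sigma(-t)$, the linear part of this unit can be merged with $f_*$. The norm then grows by only $M(1+w\cdot u)$ to first order. The best ratio of gain to cost defines the *leverage*
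$$\Lambda(a)=\sup_{\|w\|=1,\ w\ne-u}\frac{(a\,w\cdot v-\|w\|_C)_+}{1+w\cdot u}.\tag{1}$$

**A stronger training trigger moves the kink outwards.** The optimal unit is inactive until the trigger reaches its kink. For large $\alpha$ the kink lies beyond the test trigger, and the attack fails.

The work lies in proving that no network, of any depth, does better or behaves differently.

### 3.1 Exact attack success rate

Let $Z\sim\mathcal N(-2\Delta^2,4\Delta^2)$ and define the decreasing function $Q(t)=\mathbb E\,(1+e^{Z+t})^{-1}$. If $\psi\Lambda(a)Q(0)\le1$, set $D=\Gamma=0$. Otherwise define $D>0$ and $\Gamma$ by
$$\psi\,\Lambda(a)\,Q(D)=1,\qquad \Gamma=D\left(1+(b-a)\frac{\Lambda'(a)}{\Lambda(a)}\right)_+.\tag{2}$$

**Theorem 1 (Exact backdoor law).** *Under Assumptions 1–3, let $\hat f$ be any trained network. For an independent $x\sim\mathcal N(-\mu,C)$,*
$$\hat f(x+\alpha_{\rm test}v)=f_*(x)+\Gamma+o_{\mathbb P}(1).$$
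*The clean accuracy is $\Phi(\Delta)+o_{\mathbb P}(1)$, and*
$$\mathrm{ASR}(\hat f)=\Phi\Big(\frac{\Gamma}{2\Delta}-\Delta\Big)+o_{\mathbb P}(1).$$

The widths do not appear in the formula, and depth enters only through $\delta$. There is a sharp threshold at
$$m_c=\frac{n\lambda\,\rho^{2/L-1}}{B\,\Lambda(a)\,Q(0)}$$
poisons, below which the attack has no limiting effect. If $C=I$ and $v\perp\mu$, then $\Lambda(a)=(a^2-1)_+/2$, and above the threshold
$$\Gamma=D\,\frac{(2\alpha\,\alpha_{\rm test}-\alpha^2-B^2)_+}{\alpha^2-B^2}.\tag{3}$$

*Proof sketch.* The unit described above gives an upper bound on the objective. It follows that $\hat f$ has nearly minimal norm among networks that agree with $f_*$ on the ellipsoid. This lets us bound its increments by those of a single two-layer network. A four-point certificate then shows that $\Lambda$ is the best possible leverage, and its equality case locates the kink. What remains is the scalar problem $\min_{z\ge0}\{z+\psi\,\mathbb E\ell(Z+z\Lambda)\}$. Appendices A–C give the full proof. ∎

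### 3.2 Strong triggers and low-variance directions

**Corollary 2 (Strong triggers backfire).** *We have $\Gamma=0$ if $\min(a,b)\le a_0$, and $\Gamma=o(1)$ if $a\ge(1+s_+/s_-)b$. At $a=b$ we have $\Gamma=D$, which is positive when $m>m_c$. If $C=I$, $v\perp\mu$, $\psi>0$ and $b>1$, then $\Gamma>0$ exactly when*
$$\sqrt{1+\frac{2}{\psi Q(0)}}<a<b+\sqrt{b^2-1}.$$

*Proof.* We may assume $D>0$. Then $\Lambda\ge1/\psi$, so $a-a_0$ is bounded below and Lemma 6 applies. In its notation,
$$\Gamma=D\,\frac{(b\,w\cdot v-h)_+}{a\,w\cdot v-h}.$$
This vanishes if $bv\in K$. The inner product of $av-\zeta_*=\Lambda(u+w)$ with $w-u$ gives
$$a\,w\cdot v=h-u\cdot\zeta_*+o(1)\le(1+s_+/s_-)h+o(1),$$
which proves the claim for large $a$. The remaining claims follow from (2) and (3). ∎

**Corollary 3 (Minimum-eigenvalue triggers).** *Let $\mathcal V$ be a $C$-invariant subspace orthogonal to $\mu$. Among unit vectors $v\in\mathcal V$, the lowest eigenvector of $C$ on $\mathcal V$ minimises $m_c$ for every $\alpha$. It also maximises $\Gamma$ when $\alpha=\alpha_{\rm test}$.*

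*Proof.* In (1), replace $v$ by this eigenvector. Replace the $\mathcal V$-component of $w$ by the nonnegative multiple of the eigenvector with the same length. The denominator is unchanged and the numerator cannot decrease. Finally, $D$ is nondecreasing in $\Lambda$. ∎

### 3.3 The number of poisons

**Corollary 4 (A near-constant count).** *Fix $\eta>0$, and let $C,\mu,v$ be as in Assumptions 1 and 2. Suppose $P\log^2n=o(n)$, and take $\lambda=P\log^2n/n$ and $\alpha=\alpha_{\rm test}=(1+\eta)a_0B$. Then some $m=O(P\log^2n)$ gives $\mathrm{ASR}(\hat f)\ge1-\eta$ with probability tending to one.*

*Proof.* Assumption 3(a) holds because $B\le\sqrt{2\log n}$. The leverage is bounded below by Lemma 6, so a large constant $\psi$ makes $D$ as large as required. Take $m=\lceil\psi n\delta\rceil$. ∎

The trigger has norm $O(\sqrt{\log n})$ and lies in a direction where the clean data have variance of order one. For narrow networks $P=O(p)$.

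Finding the optimum with so few poisons can be hard. A $\mathrm{VSTAT}(n)$ oracle [16] models access to $n$ samples through averages. Given a $[0,1]$-valued function with mean $\pi$ under the poisoned distribution, it returns any number within $\max\{1/n,\sqrt{\pi(1-\pi)/n}\}$ of $\pi$.

**Theorem 5 (Computational threshold).** *Let $C=I$, $p\to\infty$ and $\alpha\ge1$. Let $\|\mu\|$ be as in Assumption 1, and let $v$ be uniform on the unit sphere of $\mu^\perp$.*

*(i) Suppose a learner makes $T$ adaptive queries to $\mathrm{VSTAT}(n)$ and outputs any classifier. Put $t=\sqrt{\log(Tp)}$, and assume $\alpha^2t+\alpha_{\rm test}^2=o(\sqrt p)$. If*
$$m=o\big(\sqrt{np}/(\alpha^2t)\big),$$
*then, for some valid oracle, the expected ASR differs from the expected clean false-positive rate by $o(1)$.*

*(ii) Under Assumptions 1 and 3, suppose $m/\sqrt{n(p+\log n)}\to\infty$. Then a trained network can be computed in polynomial time from the data and $(\alpha,m,\lambda)$.*

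For polynomially many queries and $\alpha=O(\sqrt{\log n})$, the two bounds match up to logarithms. The proof is in Appendix D.

## 4 Comparing deep and convex models

**Trigger strength.** A linear or quadratic response to the trigger is also felt by typical clean samples. This produces the requirements $\alpha\propto\phi^{-1/2}$ and $\alpha\propto\phi^{-1/4}$ found for the squared loss in [2]. A ReLU unit can leave almost all clean outputs unchanged. When $\psi\asymp1$ we have $B\sim\sqrt{2\log(1/\phi)}$, so the critical strength is $a_0\sqrt{2\log(1/\phi)}$. Above it, any success rate below one is reached for large enough $\psi$. Below it, the attack fails for every bounded $\psi$.

**The cause of backfiring.** In [1] the trigger alignment decays gradually as $\alpha$ grows. Here the training shift $D$ increases with $\alpha$, so the poisons are fitted better and better. The attack fails because the weaker test trigger no longer reaches the kink.

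**Noisy gradient training.** Under Assumption 3(a), a draw from the density proportional to $e^{-n\mathcal L}$ on $[-n^k,n^k]^P$ is a trained network, for a large constant $k$ (Appendix B.3). Theorem 1 therefore also describes Bayesian networks with Gaussian weight priors, and Langevin training at equilibrium on this box.

## 5 Conclusion and limitations

One convex function, the leverage, determines the threshold, the size and the reach of a backdoor in a weight-decayed ReLU network of any fixed depth. It also tells a defender how much weight decay removes a given attack, at vanishing cost in clean accuracy.

The results concern near-optimal networks, and we do not prove that gradient descent reaches one. Assumption 3 forces $p/n\to0$, although under (b) it may do so arbitrarily slowly. We therefore do not capture the increase in clean accuracy that [1] finds at fixed $p/n$. The expansion parameter is $1/B$, so convergence may be slow. The proof uses unpenalised biases and the linearity of the Bayes log-odds.

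**Future work.** The main open cases are finite-time training, nonlinear clean tasks and convolutional architectures.

## References

1. D. G. M. Flynn, H. Y. Goldhirsh, J. P. Keating, I. Seroussi. When stronger triggers backfire: a high-dimensional theory of backdoor attacks. arXiv:2605.22481, 2026.
2. I. Seddik, M. E. A. Seddik. Why backdooring neural networks is so easy? arXiv:2609.36117, 2026.
3. A. Souly et al. Poisoning attacks on LLMs require a near-constant number of poison samples. Preprint, 2025.
4. T. Gu, B. Dolan-Gavitt, S. Garg. BadNets: identifying vulnerabilities in the machine learning model supply chain. Preprint, 2017.
5. D. G. M. Flynn, D. Granziol. A linear approach to data poisoning. arXiv:2505.15175, 2025.
6. G. Wang et al. Demystifying poisoning backdoor attacks from a statistical perspective. arXiv:2310.10780, 2023.
7. N. Manoj, A. Blum. Excess capacity and backdoor poisoning. NeurIPS, 2021.
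8. B. Li, W. Liu. A theoretical analysis of backdoor poisoning attacks in convolutional neural networks. ICML, 2024.
9. T. Peinemann et al. Provable one-poison backdoor attacks on linear models and ReLU neural networks. arXiv:2508.05600, 2025.
10. P. Savarese, I. Evron, D. Soudry, N. Srebro. How do infinite width bounded norm networks look in function space? COLT, 2019.
11. G. Ongie, R. Willett, D. Soudry, N. Srebro. A function space view of bounded norm infinite width ReLU nets: the multivariate case. ICLR, 2020.
12. T. Ergen, M. Pilanci. Revealing the structure of deep neural networks via convex duality. ICML, 2021.
13. L. Del Grande, C. Brune, M. Carioni. A dual certificate approach to sparsity in infinite-width shallow neural networks. arXiv:2603.17785, 2026.
14. B. Neyshabur, R. Tomioka, N. Srebro. Norm-based capacity control in neural networks. COLT, 2015.
15. W. H. Wong, X. Shen. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. Ann. Statist., 1995.
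16. V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala, Y. Xiao. Statistical algorithms and a lower bound for detecting planted cliques. J. ACM, 2017.
17. I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS, 2017.

## Appendix A. Geometry and rigidity

Throughout the appendices $n$ is large, and $c>0$ is a constant independent of $n$ that may decrease from line to line. For a network $f$, the product $\Pi(f)=\prod_l\|W_l\|_F$ bounds its Lipschitz constant.

### A.1 The leverage

**Lemma 6.** *The function $\Lambda$ vanishes exactly on $[0,a_0]$. It is bounded and Lipschitz on bounded intervals, uniformly in $n$. If $a$ is bounded and $a-a_0\ge c$, then (1) has a unique maximiser $w$. With $h=\|w\|_C$ and $\Lambda=\Lambda(a)$:*

*(i) Some $\zeta_*\in K$ satisfies $av-\zeta_*=\Lambda(u+w)$ and $w\cdot\zeta_*=h$. Each of $\Lambda$, $w\cdot v$, $1+w\cdot u$ and $-w\cdot u$ is at least $c$.*

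*(ii) $\Lambda'(a)=w\cdot v/(1+w\cdot u)$, and $\Lambda'$ is uniformly Lipschitz on such ranges of $a$.*

*(iii) There is a segment $\mathcal I=[\zeta_0,\zeta_0-rw]\subset(1-c)K$, of fixed length $r>0$, all of whose points are within $(1-c)\Lambda$ of both $av$ and $\zeta_*$.*

*Proof.* The set $K$ has support function $\|\cdot\|_C$ and lies between the balls of radii $s_-$ and $s_+$. This identifies the zero set and gives $\Lambda\ge\operatorname{dist}(av,K)/2$. A positive numerator in (1) forces $w\cdot v\ge s_-/a$, and hence $1+w\cdot u=\|u+w\|^2/2\ge c$. So $\Lambda$ is locally bounded. It is also convex, hence locally Lipschitz.

Every unit vector $w'$ satisfies
$$w'\cdot(av-\Lambda u)-\|w'\|_C\le\Lambda,$$
with equality exactly at the maximisers of (1). The maximum of the left side is $\operatorname{dist}(av-\Lambda u,K)$. It is attained only by the unit vector pointing from the nearest point $\zeta_*\in K$ to $av-\Lambda u$. This proves uniqueness and both identities in (i). Danskin's theorem gives the formula for $\Lambda'$. Projection onto $K$ is $1$-Lipschitz, so $w$ and $\Lambda'$ are Lipschitz in $a$.

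Put $\gamma=\Lambda h$ and $S=\gamma(C+\gamma I)^{-1}$. The spectrum of $S$ lies in $[c,1-c]$. Since $\zeta_*=Cw/h$,
$$\Lambda w=S(av-\Lambda u),\qquad \zeta_*=(I-S)(av-\Lambda u).$$
By Assumption 2 and polynomial approximation, $v^\top\varphi(C)u=o(1)$ uniformly over compact families of continuous functions $\varphi$. Hence $w\cdot u=-u^\top Su+o(1)\le-c$.

Set $\zeta_0=(I-S)av$. The same orthogonality gives
$$\|\zeta_0-\zeta_*\|=\Lambda\|(I-S)u\|,\qquad \|av-\zeta_0\|^2=\Lambda^2(1-\|Su\|^2)+o(1),$$
$$\zeta_0^\top C^{-1}\zeta_0=1-\Lambda^2\|C^{-1/2}(I-S)u\|^2+o(1).$$
So (iii) holds for a small fixed $r$. ∎

For $C=I$ and $v\perp u$, the equation $\operatorname{dist}(av-\Lambda u,K)=\Lambda$ reads $a^2+\Lambda^2=(1+\Lambda)^2$. This gives (3).

### A.2 Rigidity of deep networks

Let $U=\operatorname{span}\{u,v,w,\zeta_0\}$ if $a-a_0\ge c$, and $U=\operatorname{span}\{u,v\}$ otherwise. In the first case $\zeta_*\in U$.

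**Proposition 7 (Rigidity).** *Let $\varepsilon\to0$ with $u\cdot v=o(\varepsilon)$. Let $g$ be a sequence of depth-$L$ networks, of any widths, such that*
$$N:=\Pi(g)\le1+O(\varepsilon),\qquad \sup_{\zeta\in K\cap U}|g(\zeta)-u\cdot\zeta|=o(\varepsilon).$$

*(i) We have $N\ge1-o(\varepsilon)$. For bounded $s,s'$,*
$$|g(sv)-g(s'v)|\le O\big(|s-s'|\,|N-1|\big)+o(\varepsilon).$$

*(ii) If $a-a_0\ge c$, then $g(av)\le(N-1)\Lambda(a)+o(\varepsilon)$.*

*(iii) If equality holds in (ii) up to $o(\varepsilon)$, then for bounded $b$,*
$$g(bv)=(N-1)\big(\Lambda(a)+(b-a)\Lambda'(a)\big)_++o(\varepsilon).$$

*Proof.*

**Step 1: Comparison with a two-layer network.** By homogeneity, write $g(\zeta)=G(W_2H(\zeta))$, where $H(\zeta)=\sigma(W_1\zeta+\beta_1)$, $\|W_1\|_F=\|W_2\|_F=1$, and $G$ is $N$-Lipschitz. For any two points,
$$H(\zeta')-H(\zeta)=\Theta W_1(\zeta'-\zeta),$$
where $\Theta$ is diagonal with entries in $[0,1]$. Every such matrix satisfies
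$$\|k-\Theta k\|^2\le\|k\|^2-\|\Theta k\|^2.\tag{4}$$

The pair $(0,s_-u)$ gives $1-o(\varepsilon)\le N\|W_2\Theta W_1u\|$. So $N\ge1-o(\varepsilon)$, and the top singular value of $W_2$ is $1-O(\varepsilon)$. If $q$ is the top right singular vector, then for all $k$,
$$\|W_2k\|^2\le(q\cdot k)^2+O(\varepsilon)\,\|k-(q\cdot k)q\|^2.\tag{5}$$
After choosing the sign of $q$, it follows that $\Theta W_1u=q+o(1)$. By (4), $W_1u=q+o(1)$. Since $\|W_1\|_F=1$, we get $W_1=qu^\top+o(1)$ in Frobenius norm. In particular $W_1v=o(1)$, so $g(\zeta)=u\cdot\zeta+o(1)$ on bounded subsets of the cylinder $(K\cap U)+\mathbb Rv$.

Define the two-layer network $F=q\cdot H$, which is $1$-Lipschitz. Take bounded points $\zeta,\zeta'$ in the cylinder with $t=u\cdot(\zeta'-\zeta)\ge c$. Then $k=H(\zeta')-H(\zeta)$ equals $t\Theta q+o(1)$, and $N\|k\|\ge t-o(1)$. Hence $\|\Theta q\|\to1$, and (4) gives $k=tq+o(1)$. The last term of (5) is therefore $o(\varepsilon)$, and $q\cdot k\ge c$. We conclude that
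$$g(\zeta')-g(\zeta)\le N\big(F(\zeta')-F(\zeta)\big)+o(\varepsilon).\tag{6}$$

Call $\zeta$ *interior* if $\zeta\in U\cap(1-\eta)K$ for some fixed $\eta>0$. Take an interior $\zeta$, a bounded $s$ and a small fixed $t>0$. Apply (6) to the pairs $(\zeta-tu,\zeta+sv)$ and $(\zeta+sv,\zeta+tu)$. We have $g(\zeta\pm tu)-g(\zeta)=\pm t+o(\varepsilon)$ and $|F(\zeta\pm tu)-F(\zeta)|\le t$. So the increments of $g$ and $NF$ from $\zeta$ to $\zeta+sv$ differ by at most $(N-1)t+o(\varepsilon)$. As $t$ is arbitrarily small,
$$g(\zeta+sv)-g(\zeta)=N\big(F(\zeta+sv)-F(\zeta)\big)+o(\varepsilon).\tag{7}$$

**Step 2: Little mass has a kink along the trigger.** Write
$$F(\zeta)=\text{const}+\sum_jM_j\varsigma_j\,\sigma(\nu_j\cdot\zeta+\beta_j),$$
with unit vectors $\nu_j$, signs $\varsigma_j$ and masses $M_j>0$. By Cauchy–Schwarz, $\sum_jM_j\le1$.

Fix a large $\bar s$ and an interior $\zeta$. Let $\mathcal K(\zeta)$ be the set of units whose kink meets $\{\zeta+sv:|s|\le\bar s\}$. For such a unit, $|\nu_j\cdot\zeta+\beta_j|\le\bar s|\nu_j\cdot v|$. Its difference quotient between $\zeta-tu$ and $\zeta+tu$, for a small fixed $t$, has absolute value at most
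$$\min\Big\{|\nu_j\cdot u|,\ \frac12+\frac{\bar s|\nu_j\cdot v|}{2t}\Big\}\le1-c.$$
Here we used $(\nu_j\cdot u)^2+(\nu_j\cdot v)^2\le1+o(1)$. The quotient of any other unit is at most $1$. Applying (6) to this pair gives
$$c\sum_{j\in\mathcal K(\zeta)}M_j\le N-1+o(\varepsilon).\tag{8}$$

The other units are affine along the segment. Thus $F(sv)-F(0)$ is a linear function plus a remainder that vanishes at $0$ and has Lipschitz constant $O(|N-1|)+o(\varepsilon)$. At $s=s_-$ their sum is $o(\varepsilon)$, by (7). So the slope of the linear function obeys the same bound. With (7), this proves (i).

**Step 3: A four-point certificate.** Define
$$\mathcal Tf=\frac{f(av)-f(\zeta_*)}{\Lambda}+\frac{f(\zeta_0-rw)-f(\zeta_0)}r .$$
On the function $\zeta\mapsto u\cdot\zeta$ its value is $u\cdot(u+w)-u\cdot w=1$. Three of the four points lie in $K\cap U$. By Lemma 6(i), inequality (6) applies to both differences. Therefore
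$$1+g(av)/\Lambda\le N\,\mathcal TF+o(\varepsilon).\tag{9}$$

Let $\chi_j$ and $\pi_j$ be the fractions of $[\zeta_*,av]$ and of $\mathcal I$ on which unit $j$ is active. Put $e_j=\varsigma_j\nu_j$. Then $\mathcal TF=\sum_jM_j\mathcal T_j$, where
$$\begin{aligned}\mathcal T_j&=\chi_j\,e_j\cdot(u+w)-\pi_j\,e_j\cdot w\\&=\pi_j\,e_j\cdot\big(\chi_ju-(1-\chi_j)w\big)+(1-\pi_j)\,\chi_j\,e_j\cdot(u+w).\end{aligned}$$
The coefficient of $\pi_j$ in the second line equals $1-d_j$, with
$$d_j=\tfrac12\chi_j\|e_j-u\|^2+\tfrac12(1-\chi_j)\|e_j+w\|^2\in[0,2].$$
If $\pi_j<1$, the unit is inactive somewhere on $\mathcal I$. By Lemma 6(iii), its outputs at $av$ and $\zeta_*$ then lie in $[0,(1-c)\Lambda]$, so $|\chi_je_j\cdot(u+w)|\le1-c$. In all cases,
$$1-\mathcal T_j\ge\pi_jd_j+c(1-\pi_j)\ge\tfrac c3(d_j+1-\pi_j).$$
Substituting in (9) gives
$$\frac{g(av)}\Lambda+c\sum_jM_j(d_j+1-\pi_j)\le N-1+o(\varepsilon).\tag{10}$$
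This proves (ii).

**Step 4: Directions of the units at equality.** Now the sum in (10) is $o(\varepsilon)$. After discarding units of total mass $o(\varepsilon)$, we may assume that $d_j=o(1)$ and $\pi_j=1-o(1)$ uniformly in $j$. Let $A$ be the set of remaining units with $\|e_j-u\|\le\|e_j+w\|$, and let $A'$ contain the rest.

On $A$ we have $\|e_j-u\|^2\le2d_j$. For interior $\zeta$, Cauchy–Schwarz and (8) give
$$\sum_{j\in A\cap\mathcal K(\zeta)}M_j|e_j\cdot v|\le\sqrt{O(\varepsilon)\,o(\varepsilon)}+|u\cdot v|=o(\varepsilon).$$
So the contribution of $A$ to $F(\zeta+sv)$ is affine in $s$, up to $o(\varepsilon)$.

On $A'$ we have $\|e_j+w\|^2\le2d_j$ and $\|e_j-u\|\ge\|u+w\|/2\ge c$. Hence $e_j=-w+o(1)$ and $\chi_j=o(1)$. Such a unit is active at a point of $\mathcal I$, where $|w\cdot\zeta|\le(1-c)h$. It is inactive at a point within $o(1)$ of $\zeta_*$, where $w\cdot\zeta=h+o(1)$. These two facts force
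$$\nu_j=-w+o(1),\qquad\varsigma_j=1,\qquad-(1-c)h-o(1)\le\beta_j\le h+o(1).$$
Since $w\cdot v\ge c$, we have $A'\subset\mathcal K(0)$ for large $\bar s$. So $A'$ has mass $O(\varepsilon)$. Using $\sigma(-t)=\sigma(t)-t$, we obtain, for interior $\zeta$ and $|s|\le\bar s$,
$$F(\zeta+sv)=(\text{affine in }s)+\sum_{j\in A'}M_j\,\sigma\big(w\cdot(\zeta+sv)-\beta_j\big)+o(\varepsilon).\tag{11}$$

**Step 5: Location of the kink.** Fix a small $\eta>0$ and a number $|\tau|\le1-\eta$. Take $\zeta=\tau\zeta_*$ and $t=\eta s_-$. The points $\zeta$ and $\zeta\pm tv$ lie in $K\cap U$, so the second difference of $g$ across them is $o(\varepsilon)$. By (7) and (11),
$$\sum_{j\in A'}M_j\big(t\,w\cdot v-|\beta_j-\tau h|\big)_+=o(\varepsilon).$$
A finite grid of values of $\tau$ shows that the units of $A'$ with $\beta_j\le(1-\eta)h$ have mass $o(\varepsilon)$. This holds for every $\eta$, so we may replace each $\beta_j$ by $h$ in (11).

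Put $M=\sum_{A'}M_j$. By (7), for some slope $\kappa$,
$$g(sv)=\kappa s+NM\,\sigma(s\,w\cdot v-h)+o(\varepsilon).$$
Taking $s=-s_-$ gives $\kappa=o(\varepsilon)$. Taking $s=a$, and using $a\,w\cdot v-h=\Lambda(1+w\cdot u)$, gives $NM(1+w\cdot u)=N-1+o(\varepsilon)$. Now $s=b$ and Lemma 6(ii) yield (iii). ∎

The proposition holds for all sequences, so its error terms are uniform. It therefore also applies to random networks, with $O_{\mathbb P}$ and $o_{\mathbb P}$ in place of $O$ and $o$.

## Appendix B. Statistical estimates

Write $\mathcal L^{\rm cl}$ and $\mathcal L^{\rm po}$ for the clean and poisoned parts of the empirical loss. Let $\ell_T=\min(\ell,T)$, and let $\mathbb E_x$ average over a fresh $x\sim\mathcal N(-\mu,C)$. With $\operatorname{sig}(t)=(1+e^{-t})^{-1}$, define
$$\mathcal E(f)=\mathbb E_{\rm clean}\big(\operatorname{sig}f-\operatorname{sig}f_*\big)^2 .$$

By the arithmetic–geometric mean inequality, the penalty is at least $\frac{\lambda L}2\Pi^{2/L}$. Conversely, for $M\ge0$ and $\|w\|=1$, the function
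$$k\cdot x+M\sigma(\beta-w\cdot x)+\text{const}$$
can be realised on the sample with penalty
$$\tfrac{\lambda L}2(\|k\|+M)^{2/L}.\tag{12}$$
To do so, use two first-layer units, one with a large bias. Balance the incoming and outgoing weights of each. Pass their sum through one unit per later layer, again with a large bias, and rescale the layers to equal norms.

### B.1 From the sample to the population

**Lemma 8.** *A trained network satisfies $\Pi(\hat f)=O_{\mathbb P}(1)$ and $\mathcal E(\hat f)=O_{\mathbb P}(\lambda)$. For each fixed $T$,*
$$\begin{aligned}\mathcal L^{\rm cl}(\hat f)&\ge\mathcal L^{\rm cl}(f_*)+\mathcal E(\hat f)-o_{\mathbb P}(\delta),\\ \mathcal L^{\rm po}(\hat f)&\ge\phi\,\mathbb E_x\ell_T\big(\hat f(x+\alpha v)\big)-o_{\mathbb P}(\delta).\end{aligned}\tag{13}$$

*Proof.* Assumption 3 implies $n\delta\to\infty$ and $p=o(n)$. With probability tending to one, every input has norm at most $X$, a large constant times $\sqrt{p+\log n}$, and each clean label occurs at least $n/3$ times. Comparison with the zero network gives $\mathcal L\le1$. Hence
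$$\sum_l\|W_l\|_F^2\le2/\lambda,\qquad\Pi\le\lambda^{-L/2},\qquad|\hat f(0)|\le\Pi X+3.\tag{14}$$
Comparison with $f_*$, using (12), gives
$$\mathcal L^{\rm cl}(\hat f)-\mathcal L^{\rm cl}(f_*)+\lambda\Pi^{2/L}\le O_{\mathbb P}(\lambda).\tag{15}$$
So (13) implies the other two assertions.

Subtract from each hidden unit its value at $x=0$. The activations become $\sigma_\beta(t)=\sigma(t+\beta)-\sigma(\beta)$. These are $1$-Lipschitz in each of $t$ and $\beta$. On $|t|\le t_0$ they are unchanged when $\beta$ is clipped to $[-t_0,t_0]$.

**Case (a).** After clipping, the networks satisfying (14) are described on $\{\|x\|\le n\}$ by $P$ parameters of size $n^{O(1)}$, with $n^{O(1)}$-Lipschitz dependence. They have an $n^{-2}$-net in the supremum norm of cardinality $e^{O(P\log n)}$.

For a fixed $f$, the clean expectation of $\exp\{-\frac12[\ell(yf)-\ell(yf_*)]\}$ is the mean Hellinger affinity of the two conditional label laws. It is at most $1-\mathcal E(f)/2$. By Markov's inequality, with probability at least $1-e^{-t}$,
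$$\mathcal L^{\rm cl}(f)-\mathcal L^{\rm cl}(f_*)\ge\mathcal E(f)-2t/n.$$
With the same probability, Hoeffding's inequality bounds the lower deviation of the truncated poison loss by $T\sqrt{\phi t/n}$. A union bound over the net, with $t=O(P\log n)=o(n\delta)$, proves (13). The approximation errors and the contribution of $\|x\|>n$ are $o(\delta)$.

**Case (b).** Let $\mathcal G_l$ consist of the functions $f-f(0)$, where $f$ has depth $l$ and $\Pi\le1$. By Cauchy–Schwarz and homogeneity, $\mathcal G_{l+1}$ lies in the absolutely convex hull of $\{\sigma_\beta\circ g:g\in\mathcal G_l,\ \beta\in\mathbb R\}$. On the sample we may take $|\beta|\le\hat X:=\max_i\|x_i\|$. The contraction inequality bounds the empirical Rademacher complexities by
$$\mathfrak R(\mathcal G_1)\le\hat X/\sqrt n,\qquad\mathfrak R(\mathcal G_{l+1})\le2\mathfrak R(\mathcal G_l)+3\hat X/\sqrt n.$$

For $t\ge1$, let $Y_t$ be the largest absolute deviation of $\mathcal L^{\rm cl}$ from its mean, over networks with $\Pi\le t$ and $|f(0)|\le tX+3$. Symmetrisation and contraction give $\mathbb EY_t=O(tX/\sqrt n)$. The Efron–Stein inequality gives $\operatorname{Var}Y_t=O(t^2X^2/n)$. Thus
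$$\mathbb EY_t^2=O(t^2X^2/n).\tag{16}$$
There are $O(B^2)$ dyadic values $1\le t\le2\lambda^{-L/2}$. The probability that $Y_t>\lambda t^{2/L}/4$ for one of them is $O(B^2X^2\lambda^{-L}/n)=o(1)$.

By Pinsker's inequality, the population excess clean loss is at least $2\mathcal E(f)\ge0$. Also $\mathcal L^{\rm cl}(f_*)$ is within $O_{\mathbb P}(n^{-1/2})$ of its mean. So (15) yields $\Pi=O_{\mathbb P}(1)$.

Now (16), with bounded $t$, gives a clean deviation of $O_{\mathbb P}(X/\sqrt n)=o_{\mathbb P}(\delta)$. The same argument for the $m$ poisons gives $O_{\mathbb P}(X\sqrt{\phi/n})$. This proves (13). ∎

### B.2 Accuracy on the ellipsoid

**Lemma 9.** *Put $R=B-\sqrt B$. Suppose $f$ is $O(1)$-Lipschitz and $\mathcal E(f)=O(\lambda)$. For $x\sim\mathcal N(-\mu,C)$,*
$$\sup_{\zeta\in K\cap U}|(f-f_*)(x+R\zeta)|=o_{\mathbb P}(1).$$

*Proof.* Fix a large constant $k$, and let $\mathcal B$ be the set where $|f-f_*|>1/B$ and $|f_*|\le kB$. On $\mathcal B$, the integrand defining $\mathcal E$ is at least $e^{-O(B)}$. So $\mathbb P(x\in\mathcal B)\le\lambda e^{O(B)}$.

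Fix $\zeta\in K$. The likelihood ratio of $\mathcal N(-\mu+R\zeta,C)$ to $\mathcal N(-\mu,C)$, evaluated at $x+R\zeta$, is
$$\exp\big\{\tfrac12R^2\zeta^\top C^{-1}\zeta+R\,\zeta^\top C^{-1}(x+\mu)\big\}.$$
It is at most $e^{R^2/2+B^{5/4}}$, except with probability $e^{-\sqrt B/2}$. Also $|f_*(x+R\zeta)|\le kB$, except with probability $e^{-B}$. Since $\lambda e^{R^2/2}=e^{-B^{3/2}+B/2}$,
$$\mathbb P\big(|(f-f_*)(x+R\zeta)|>1/B\big)\le3e^{-\sqrt B/2}.$$
Take a union bound over a $B^{-2}$-net of $K\cap U$, which has $O(B^8)$ points. The Lipschitz bound extends the estimate to all of $K\cap U$. ∎

### B.3 Gibbs sampling

The clipping above shows that, with high probability, $\inf\mathcal L$ is attained in $[-n^k,n^k]^P$ for a large constant $k$. On this box $\mathcal L$ is $n^{O(1)}$-Lipschitz, so $\mathcal L\le\inf\mathcal L+1/n$ on a cube of side $n^{-O(1)}$. The Gibbs probability of $\{\mathcal L>\inf\mathcal L+t/n\}$ is therefore at most $e^{1-t+O(P\log n)}$. Under Assumption 3(a), a draw is a trained network.

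## Appendix C. Proof of Theorem 1

By passing to subsequences, assume that $a,b,a_0,\psi,\rho,\Delta$ and $\Lambda=\Lambda(a)$ converge. Define
$$J(z)=z+\psi\,\mathbb E_x\ell\big(f_*(x)+z\Lambda\big),\qquad\mathcal L_0=\mathcal L^{\rm cl}(f_*)+\tfrac{\lambda L}2\rho^{2/L}.$$
Then $J'(z)=1-\psi\Lambda Q(z\Lambda)$. Both $J$ and its limit have unique minimisers on $[0,\infty)$. The minimiser $z_*$ of $J$ is bounded, and $z_*\Lambda=D$.

**Step 1: An upper bound.** If $z_*=0$, let $f^\circ=f_*$. Otherwise $\Lambda\ge1/\psi$, Lemma 6 applies, and we let
$$f^\circ(x)=f_*(x)+M\sigma\big(w\cdot x-(B+\sqrt B)h\big),\qquad M=\frac{z_*}{B(1+w\cdot u)}.\tag{17}$$
We bound the three parts of its objective.

- *Penalty.* Use $\sigma(t)=t+\sigma(-t)$ and (12). Since $\|\rho u+Mw\|+M=\rho+z_*/B+O(B^{-2})$, the penalty is $\frac{\lambda L}2\rho^{2/L}+\delta z_*+o(\delta)$.
- *Clean loss.* The added unit has clean mean $O(e^{-(B+\sqrt B-O(1))^2/2})=o(\delta)$. It changes the clean loss by $o_{\mathbb P}(\delta)$.
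- *Poison loss.* We have $f^\circ(x+\alpha v)-f_*(x)-z_*\Lambda\to0$ in mean square. The sampling error of $\mathcal L^{\rm po}(f^\circ)$ is $O_{\mathbb P}(\sqrt m/n)=o_{\mathbb P}(\delta)$.

So $f^\circ$, and hence every trained network, satisfies
$$\mathcal L\le\mathcal L_0+\delta\big(J(z_*)+o_{\mathbb P}(1)\big).\tag{18}$$

**Step 2: Rescaling around a test point.** Put $\varepsilon=1/(\rho R)$. For a fresh $x\sim\mathcal N(-\mu,C)$, define
$$g_x(\zeta)=\varepsilon\big(\hat f(x+R\zeta)-f_*(x)\big).$$
This is a depth-$L$ network with $N=\Pi(g_x)=\Pi(\hat f)/\rho$, which does not depend on $x$.

By (13) and (18), the penalty of $\hat f$ is at most $\frac{\lambda L}2\rho^{2/L}+O_{\mathbb P}(\delta)$. So $N\le1+O_{\mathbb P}(\varepsilon)$. Lemmas 8 and 9 give $g_x(\zeta)=u\cdot\zeta+o_{\mathbb P}(\varepsilon)$ uniformly on $K\cap U$. Thus Proposition 7 applies. We use it at $\alpha/R=a+o(1)$ and $\alpha_{\rm test}/R=b+o(1)$. The Lipschitz bounds of Lemma 6 let us replace these by $a$ and $b$ in its formulas.

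Let $z=(N-1)_+/\varepsilon=O_{\mathbb P}(1)$. By Proposition 7(i), the penalty is at least
$$\tfrac{\lambda L}2(\rho N)^{2/L}=\tfrac{\lambda L}2\rho^{2/L}+\delta\big(z+o_{\mathbb P}(1)\big).\tag{19}$$
Define the shortfall
$$\xi(x)=f_*(x)+z\Lambda-\hat f(x+\alpha v).$$
If $\lim a>\lim a_0$, Proposition 7(ii) gives $\xi\ge-o_{\mathbb P}(1)$. Otherwise $\Lambda\to0$. In that case, part (i) with $s=\alpha/R$ and $s'=\min(\alpha/R,a_0)$ gives $\xi=o_{\mathbb P}(1)$.

**Step 3: Matching the bounds.** Combining (13), (18) and (19), for each fixed $T$,
$$z+\psi\,\mathbb E_x\ell_T(f_*+z\Lambda-\xi)\le J(z_*)+o_{\mathbb P}(1).$$
The function $\ell_T$ is bounded, nonincreasing and Lipschitz, and $\xi\ge-o_{\mathbb P}(1)$. So the inequality remains true with $\xi$ replaced by $\xi'=\min(\xi_+,1)$. Removing the truncation then costs at most $\psi\,\mathbb E_x(\ell(f_*-1)-T)_+$, which tends to zero as $T\to\infty$. Therefore
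$$\big[J(z)-J(z_*)\big]+\psi\,\mathbb E_x\big[\ell(f_*+z\Lambda-\xi')-\ell(f_*+z\Lambda)\big]\le o_{\mathbb P}(1).\tag{20}$$
Both terms are nonnegative, so $z=z_*+o_{\mathbb P}(1)$. The same lower bounds show that (18) is an equality. In particular, $f^\circ$ is itself within $o_{\mathbb P}(\delta)$ of optimal.

**Step 4: The test trigger.** If $z_*\to0$, then $\Gamma\to0$, and Proposition 7(i) gives $\hat f(x+\alpha_{\rm test}v)=f_*(x)+o_{\mathbb P}(1)$.

Otherwise $\psi$ and $a-a_0$ have positive limits. Since $\ell$ is strictly decreasing, (20) gives $\xi=o_{\mathbb P}(1)$. Proposition 7(iii) now yields
$$\hat f(x+\alpha_{\rm test}v)-f_*(x)=z_*\big(\Lambda+(b-a)\Lambda'\big)_++o_{\mathbb P}(1)=\Gamma+o_{\mathbb P}(1).$$
The formula for ASR follows because $f_*(x)\sim\mathcal N(-2\Delta^2,4\Delta^2)$. The claim on clean accuracy follows from $\mathcal E(\hat f)=o_{\mathbb P}(1)$. ∎

## Appendix D. Proof of Theorem 5

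**Part (i).** Let $\mathcal P_v$ be the poisoned distribution, with clean and poisoned weights in the ratio $1:\phi$. Let $\mathcal P_0$ be the same distribution with $\alpha=0$. The coordinates along $\mu$ and orthogonal to $\mu$ are independent, so Gaussian integration gives
$$\mathbb E_{\mathcal P_0}\Big[\Big(\frac{d\mathcal P_v}{d\mathcal P_0}-1\Big)\Big(\frac{d\mathcal P_{v'}}{d\mathcal P_0}-1\Big)\Big]=A\phi^2\big(e^{\alpha^2v\cdot v'}-1\big),$$
where $0\le A\le2e^{4\|\mu\|^2}$ does not depend on $v,v'$.

Let $\mathcal S$ be a set of triggers of measure at least $1/(Tp)$. For each unit vector $e$ we have $\mathbb E\exp(cp(v\cdot e)^2)\le2$. Conditioning on $\mathcal S$ raises this bound to at most $2Tp$. By Jensen's inequality, the conditional sub-Gaussian norm of $v\cdot e$ is $O(t/\sqrt p)$.

Draw $v,v'$ independently from $\mathcal S$. Then $\mathbb E\,v\cdot v'=\|\mathbb Ev\|^2=O(t^2/p)$. Using $e^s-1-s\le s^2e^{|s|}$ for the higher terms, the mixture $\mathcal P_{\mathcal S}=\mathbb E[\mathcal P_v\mid v\in\mathcal S]$ satisfies
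$$\chi^2(\mathcal P_{\mathcal S}\,\|\,\mathcal P_0)=O(\phi^2\alpha^4t^2/p)=o(1/n).\tag{21}$$

Fix a query with means $\pi_v$ and $\pi_0$, and put $\tau=\frac12\sqrt{\pi_0(1-\pi_0)/n}$. If $\{v:\pi_v-\pi_0>\tau\}$ had measure at least $1/(Tp)$, Cauchy–Schwarz would contradict (21). The same holds for the other sign.

When $|\pi_v-\pi_0|\le\tau$, the answer $\pi_0$ is valid. Indeed, either $\tau\le1/n$, or $\pi_v(1-\pi_v)\ge4n\tau^2-\tau\ge n\tau^2$. Let the oracle answer $\pi_0$ whenever this is valid. By a union bound along the run with answers from $\mathcal P_0$, the output agrees, with probability at least $1-2/p$, with a classifier independent of $v$.

Finally,
$$\chi^2\big(\mathbb E_v\,\mathcal N(-\mu+\alpha_{\rm test}v,I)\,\|\,\mathcal N(-\mu,I)\big)=\mathbb E\,e^{\alpha_{\rm test}^2v\cdot v'}-1=o(1),$$
where $v,v'$ are now independent and unconditioned. So a classifier independent of $v$ has the same expected positive rate with and without the trigger, up to $o(1)$.

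**Part (ii).** Summing over all samples, set
$$\hat\mu=\frac1n\sum_iy_ix_i,\qquad\hat v=\frac1\alpha\Big(\hat\mu+\frac1m\sum_ix_i\Big).$$
The hypothesis gives $X/\sqrt n=o(\phi)$, so $\hat\mu=\mu+O_{\mathbb P}(\lambda)$. If $\alpha\le B$, then $z_*=0$, and we output $2\hat\mu\cdot x$.

Otherwise $\hat v=v+o_{\mathbb P}(1/B)$. Here $h=1$ and $w=(av-\Lambda u)/(1+\Lambda)$. Substitute the estimates into (17), normalising the estimate of $w$ and solving the scalar equation for $z_*$. In both cases, realise the function as in (12).

Compared with $f^\circ$, the penalty changes by $o_{\mathbb P}(\delta)$. The population clean loss changes by $O_{\mathbb P}(\lambda^2)+o_{\mathbb P}(\delta)$, and the population poison term by $o_{\mathbb P}(\phi)$. The bound (16) and its analogue for the poisons do not use Assumption 3(b). They transfer these estimates to the sample with error $O_{\mathbb P}(X/\sqrt n)=o_{\mathbb P}(\delta)$. Step 3 of Appendix C showed that $f^\circ$ is within $o_{\mathbb P}(\delta)$ of optimal, so the computed network is too. ∎
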